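\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\lambda}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\diag}{diag}

\title{Structured block-Kronecker strong $\ell$-ifications: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Ter\'an, Hernando, and P\'erez constructed a family of structure-preserving strong $\ell$-ifications for (skew-)symmetric, (skew-)Hermitian, (anti-)palindromic, and alternating matrix polynomials of grade $k=(2d+1)\ell$, valid in characteristic different from $2$, and showed that its members increase every minimal index by $d\ell$. Their proof rests on the theory of block minimal bases matrix polynomials. We give a short, self-contained proof of the same theorem, for the whole family and for both regular and singular polynomials. It is based on one matrix identity, obtained by replacing a block column as in a well-known proof of Cramer's rule. Applied to the $\ell$-ification and to its reversal, this identity gives the two required unimodular equivalences, and comparing the two applications gives the shift of the minimal indices.
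\end{abstract}

\section{Introduction}

The eigenstructure of a matrix polynomial
\begin{equation}\label{poly}
P(\la)=\sum_{j=0}^k\la^jP_j,\qquad P_0,\dots,P_k\in\FF^{n\times n},
\end{equation}
over a field $\FF$ consists of its finite and infinite elementary divisors and its left and right minimal indices. It is usually computed from a larger matrix polynomial of smaller grade $\ell$, called a \emph{strong $\ell$-ification} \cite{DDM14}, or a strong linearization if $\ell=1$. A strong $\ell$-ification has the same elementary divisors as $P$, but its minimal indices may differ, so a rule to recover them is needed. When $P$ has a symmetry structure, one also wants the $\ell$-ification to share it.

For $k=(2d+1)\ell$, De Ter\'an, Hernando, and P\'erez \cite{DHP} met all these requirements with a family of block-Kronecker matrix polynomials, extending the pencils of \cite{DPVs}. Their main theorem \cite[Th.~4.6]{DHP} says that, if $P$ has one of the structures in Definition~\ref{def:structure}, then each member of the corresponding family is a strong $\ell$-ification of $P$ with the same structure, whose minimal indices are those of $P$ increased by $d\ell$. The construction divides by $2$, so it presupposes $\operatorname{char}\FF\neq2$.

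The proof in \cite{DHP} invokes the general theory of Dopico, P\'erez, and Van Dooren \cite{DPV}, which builds on \cite{DLPV}. Altogether, it has the following steps:
\begin{enumerate}
\item[(1)] dual minimal bases are embedded in mutually inverse unimodular matrices \cite[Th.~3.8]{DPV};
\item[(2)] two such embeddings produce a block anti-triangular form, and a second elimination makes it block diagonal \cite[Th.~4.2 and Lemma~2.2]{DPV};
\item[(3)] dual minimal bases with constant row degrees are shown to be preserved by reversal and by M\"obius transformations (see \cite[Th.~2.8 and Prop.~2.10]{DHP});
\item[(4)] the minimal indices are determined by a separate analysis \cite[Section~6]{DPV};
\item[(5)] the polynomial so represented is identified with $\pm P$ by expansions that depend on the structure and on the parities of $\ell$ and $d$ \cite[Section~4]{DHP}.
\end{enumerate}
Shortcuts are known for some of these steps. For block-Kronecker polynomials, the embeddings in (1) can be written down explicitly (\cite[Section~4]{DLPV}, \cite[Ex.~1]{DPV}). The work closest to ours is that of Dopico, Marcaida, Quintana, and Van Dooren \cite{DMQV}, who treat block-Kronecker pencils by locating a unimodular submatrix and computing its Schur complement. They concentrate on the (strong) linearization property and on eigenvectors, and propose $\ell$-ifications as a subject for future work.

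In this paper we prove the whole theorem from the definitions. A single identity, $\cL V=UD$, takes the place of steps (1) and (2). Here $\cL$ is the $\ell$-ification, $D=\diag(I,P,I)$, and $U$ and $V$ differ in just one block column from $\cL$ and from the identity matrix, respectively. The identity also displays the null space of $\cL$. Used once more, for the reversal of $\cL$, it proves that the $\ell$-ification is strong and determines the degrees of the null vectors, which settles (4). Step (3) is not needed, and (5) becomes one formula, valid for all structures.

Several ingredients are borrowed. The column replacement is the device in Robinson's proof of Cramer's rule \cite{Rob}. We apply it to a one-sided factorization of the kind found in \cite[Section~6]{DPV}, and the invertibility of $U$ comes from a unimodular submatrix, as in \cite{DMQV}. Comparing minimal indices through a degree-shifting map between null spaces is a standard method \cite{DDM10,DLPV}, and the averaging argument that enforces the structure comes from \cite{DPVs} and \cite[Th.~3.7]{DHP}. Our contribution is to derive both equivalences and the index shift from the one identity, with the reversal supplying the degree bound.

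Section~\ref{sec:prelim} contains the definitions. The identity and its consequences are proved in Section~\ref{sec:kron}. In Section~\ref{sec:struct} we obtain the main theorem of \cite{DHP} (Theorem~\ref{th:main}), preceded by its unstructured counterpart (Theorem~\ref{th:unstructured}). Section~\ref{sec:concl} gives some conclusions.

\section{Preliminaries}\label{sec:prelim}

We fix a field $\FF$ and integers $n,\ell\geq1$ and $d\geq0$, and we set $k=(2d+1)\ell$. Block rows and block columns have width $n$, and we often omit the variable $\la$. A matrix polynomial $X$ has \emph{grade} $g$ if it is regarded as a polynomial of degree at most $g$. Its \emph{reversal} is then $\rev_gX(\la)=\la^gX(1/\la)$. The grade of a product is the sum of the grades of its factors. A square matrix polynomial is \emph{unimodular} if its determinant lies in $\FF\setminus\{0\}$, in which case its inverse is also a matrix polynomial.

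\begin{definition}[{\cite[Def.~3.3]{DDM14}}]
Let $\cL$ and $P$ have grades $\ell$ and $k$. Then $\cL$ is an \emph{$\ell$-ification} of $P$ if multiplying it on the left and on the right by suitable unimodular matrices gives $\diag(I,P)$. It is a \emph{strong} $\ell$-ification if, moreover, $\rev_\ell\cL$ is an $\ell$-ification of $\rev_kP$.
\end{definition}

\begin{definition}[\cite{For}]\label{def:indices}
Let $\cN(X)$ be the right null space of a matrix polynomial $X$ over the field $\FF(\la)$. A basis of $\cN(X)$ made of polynomial vectors is \emph{minimal} if the sum of their degrees is as small as possible. These degrees, which do not depend on the minimal basis, are the \emph{right minimal indices} of $X$. The \emph{left minimal indices} of $X$ are the right minimal indices of $X^\top$.
\end{definition}

\subsection{Kronecker pairs}

We write the usual block-Kronecker matrices in homogeneous form:
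\[
K(a,b)=\begin{bmatrix}-b&a&&\\&\ddots&\ddots&\\&&-b&a\end{bmatrix}\otimes I_n,
\qquad
\Lambda(a,b)=\begin{bmatrix}a^d&a^{d-1}b&\cdots&b^d\end{bmatrix}^\top\otimes I_n.
\]
Their sizes are $dn\times(d+1)n$ and $(d+1)n\times n$.

\begin{definition}
A \emph{Kronecker pair} is a pair $(K,\Lambda)=(\pm K(a,b),\Lambda(a,b))$, with grades $\ell$ and $d\ell$, in which one of $a,b$ is $\pm1$ and the other is $\pm\la^\ell$. Its \emph{pivot} is $1$ if $a=\pm1$, and $d+1$ if $b=\pm1$.
\end{definition}

A Kronecker pair with pivot $p$ has the following properties.
\begin{itemize}
\item[(K1)] $K\Lambda=0$, and the blocks of $\Lambda$ are $I_n,\la^\ell I_n,\dots,\la^{d\ell}I_n$, up to sign and order.
\item[(K2)] The $p$th block of $\Lambda$ is $\pm I_n$. Deleting the $p$th block column of $K$ leaves a triangular matrix $\widehat K$ with diagonal entries $\pm1$.
\item[(K3)] $(\rev_\ell K,\rev_{d\ell}\Lambda)$ is a Kronecker pair.
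\end{itemize}
The first two are seen by inspection. The third holds because the reversal just replaces $(a,b)$ by $(\rev_\ell a,\rev_\ell b)$.

\subsection{$\MM_A$-structured matrix polynomials}

We denote by $X^\star$ either the transpose of $X$ or, if $\FF=\mathbb C$, its conjugate transpose, taken coefficient by coefficient. Let $A$ be one of
\[
A_1=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
A_2=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad
A_3=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
The associated M\"obius transformations of a matrix polynomial $X$ of grade $g$ are $\MM_{A_1}[X]=X(\la)$, $\MM_{A_2}[X]=X(-\la)$, and $\MM_{A_3}[X]=\rev_gX$. We abbreviate $X^\dagger:=\MM_A[X]^\star$, again of grade $g$. Each $\MM_A$ respects sums and products, commutes with $\star$, and is its own inverse, so
\begin{equation}\label{dagger}
(X+Y)^\dagger=X^\dagger+Y^\dagger,\qquad (XY)^\dagger=Y^\dagger X^\dagger,\qquad X^{\dagger\dagger}=X,
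\end{equation}
where the terms of a sum have equal grades.

\begin{definition}[{\cite[Defs.~2.11 and 2.12]{DHP}}]\label{def:structure}
A square matrix polynomial $X$ is \emph{$\MM_A$-structured with sign} $\sigma\in\{1,-1\}$ if $X^\dagger=\sigma X$. For $A=A_1,A_2,A_3$, it is called, respectively, $\star$-symmetric, $\star$-even, or $\star$-palindromic if $\sigma=1$, and $\star$-skew-symmetric, $\star$-odd, or $\star$-anti-palindromic if $\sigma=-1$.
\end{definition}

The $\star$-even and $\star$-odd polynomials are the alternating ones. The (skew-)Hermitian ones correspond to $A_1$ and the conjugate transpose.

\section{Block-Kronecker matrix polynomials}\label{sec:kron}

Given two Kronecker pairs $(K_1,\Lambda_1)$ and $(K_2,\Lambda_2)$, and any $M\in\FF[\la]^{(d+1)n\times(d+1)n}$ of grade $\ell$, we set
\begin{equation}\label{LQ}
\cL=\begin{bmatrix}M&K_2^\top\\K_1&0\end{bmatrix},\qquad Q=\Lambda_2^\top M\Lambda_1,
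\end{equation}
with grades $\ell$ and $k$. If $d=0$, then $\cL=M=Q$ and the results of this section are trivial. The \emph{upper part} of a vector with $2d+1$ blocks consists of its first $d+1$ blocks.

\begin{lemma}\label{lem:key}
Let $\cL$ and $Q$ be as in \eqref{LQ}. Then:
\begin{enumerate}
\item[\rm(a)] $\cL$ is an $\ell$-ification of $Q$.
\item[\rm(b)] $\cN(\cL)=Z\,\cN(Q)$ for a matrix polynomial of the form $Z=\left[\begin{smallmatrix}\Lambda_1\\W\end{smallmatrix}\right]$.
\item[\rm(c)] A vector in $\cN(\cL)$ is polynomial whenever its upper part is.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ and $p$ be the pivots of $(K_1,\Lambda_1)$ and $(K_2,\Lambda_2)$, respectively. Let $E$ be the $p$th block column of $\pm I_{(d+1)n}$, with the sign chosen so that $\Lambda_2^\top E=I_n$. Since $\widehat K_2^\top$ is unimodular, there is a matrix polynomial $W$ such that all blocks of $M\Lambda_1+K_2^\top W$ other than the $p$th one vanish. Thus $M\Lambda_1+K_2^\top W=ER$ for some $R$, and multiplying on the left by $\Lambda_2^\top$ gives $R=Q$. Together with $K_1\Lambda_1=0$, this says that
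\begin{equation}\label{onesided}
\cL Z=\begin{bmatrix}E\\0\end{bmatrix}Q,\qquad\text{where } Z=\begin{bmatrix}\Lambda_1\\W\end{bmatrix}.
\end{equation}

Let $V$ be the identity matrix with its $q$th block column replaced by $Z$, and let $U$ be $\cL$ with its $q$th block column replaced by $\left[\begin{smallmatrix}E\\0\end{smallmatrix}\right]$. Then
\begin{equation}\label{cramer}
\cL V=UD,\qquad\text{where } D=\diag(I_{(q-1)n},\,Q,\,I_{(2d+1-q)n}).
\end{equation}
Indeed, the $q$th block column of \eqref{cramer} is \eqref{onesided}, and the other block columns of both sides are those of $\cL$.

By (K2), the $q$th block of $Z$ is $\pm I_n$, so $\det V=\pm1$. Expanding along the $q$th block column of $U$, we get
\[
\det U=\pm\det\begin{bmatrix}*&\widehat K_2^\top\\\widehat K_1&0\end{bmatrix}=\pm1.
\]
Hence $U$ and $V$ are unimodular, and (a) follows by permuting the diagonal blocks of $D$. Moreover, $\cN(\cL)=V\cN(D)=Z\,\cN(Q)$, which is (b). Finally, if the upper part of $Zx$ is polynomial, then so is its $q$th block $\pm x$, and therefore so is $Zx$. This proves (c).
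\end{proof}

\begin{example}
Let $d=1$ and $\mu=\la^\ell$, and let both pairs be $(K(\mu,1),\Lambda(\mu,1))$. Then $W=\mu M_{11}+M_{12}$ and $Q=\mu W+\mu M_{21}+M_{22}$, and \eqref{cramer} reads
\[
\begin{bmatrix}M_{11}&M_{12}&-I\\M_{21}&M_{22}&\mu I\\-I&\mu I&0\end{bmatrix}
\begin{bmatrix}I&\mu I&0\\0&I&0\\0&W&I\end{bmatrix}
=
\begin{bmatrix}M_{11}&0&-I\\M_{21}&I&\mu I\\-I&0&0\end{bmatrix}
\begin{bmatrix}I&0&0\\0&Q&0\\0&0&I\end{bmatrix}.
\]
\end{example}

The next theorem is the case of \cite[Ths.~4.2 and 6.2]{DPV} on which the main theorem of \cite{DHP} depends.

\begin{theorem}\label{th:kron}
Let $\cL$ and $Q$ be as in \eqref{LQ}. Then $\cL$ is a strong $\ell$-ification of $Q$, and its right (resp., left) minimal indices are those of $Q$, each increased by $d\ell$.
\end{theorem}

\begin{proof}
By (K3), $\rev_\ell\cL$ and $\rev_kQ=(\rev_{d\ell}\Lambda_2)^\top(\rev_\ell M)(\rev_{d\ell}\Lambda_1)$ are again of the form \eqref{LQ}. So Lemma~\ref{lem:key} applies to both $\cL$ and $\rev_\ell\cL$, and its part (a) gives the first claim.

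By Lemma~\ref{lem:key}(b), and because $\pm x$ is a block of $Zx$, the map $x\mapsto Zx$ is an isomorphism from $\cN(Q)$ onto $\cN(\cL)$, and $Zx$ is polynomial if and only if $x$ is. Take a polynomial vector $x\neq0$ in $\cN(Q)$, and set $z=Zx$ and $m=\deg x+d\ell$. By (K1), the upper part $\Lambda_1x$ of $z$ has degree exactly $m$. Hence $\la^mz(1/\la)$, which belongs to $\cN(\rev_\ell\cL)$, has a polynomial upper part. By Lemma~\ref{lem:key}(c) for $\rev_\ell\cL$, the whole vector $\la^mz(1/\la)$ is polynomial, that is, $\deg z\leq m$. Therefore
\[
\deg Zx=\deg x+d\ell.
\]
Thus $Z$ induces a bijection between the polynomial bases of $\cN(Q)$ and those of $\cN(\cL)$ that adds $d\ell$ to every degree. Minimal bases then correspond to minimal bases, which proves the claim on the right minimal indices. For the left ones, apply this to $\cL^\top$ and $Q^\top=\Lambda_1^\top M^\top\Lambda_2$, which are also of the form \eqref{LQ}.
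\end{proof}

\begin{remark}\label{rem:bmb}
In a Kronecker pair, $K$ and $\Lambda^\top$ have full row rank at every point of the algebraic closure of $\FF$, by (K2). Their coefficients of $\la^\ell$ and $\la^{d\ell}$, respectively, also have full row rank, since they are the values at $0$ of the reversed pair. Together with $K\Lambda=0$, this means that $K$ and $\Lambda^\top$ are dual minimal bases with constant row degrees $\ell$ and $d\ell$, as defined in \cite[Defs.~2.5 and 2.6]{DHP}. So $\cL$ is a \emph{strong block minimal bases degree-$\ell$ matrix polynomial} \cite[Def.~3.1]{DHP}. We record this only because it is one of the assertions of \cite[Th.~4.5]{DHP}.
\end{remark}

\section{$\MM_A$-structured block-Kronecker matrix polynomials}\label{sec:struct}

Fix $A\in\{A_1,A_2,A_3\}$ and $\sigma\in\{1,-1\}$. From now on, $K=K(\la^\ell,1)$ and $\Lambda=\Lambda(\la^\ell,1)$. For $M=\sum_{i=0}^\ell\la^iM_i\in\FF[\la]^{(d+1)n\times(d+1)n}$, we set
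\begin{equation}\label{LM}
\cL_M=\begin{bmatrix}M&\sigma K^\dagger\\K&0\end{bmatrix}.
\end{equation}
In \cite{DHP}, $K$ and $\sigma K^\dagger$ are written $L_d(\la^\ell)\otimes I_n$ and $\MM_A[\pm L_d]^\top(\la^\ell)\otimes I_n$, and $\cL_M$ is called an \emph{$\MM_A$-structured block-Kronecker degree-$\ell$ matrix polynomial} when $M^\dagger=\sigma M$. Conjugation does not affect $K$ or $\Lambda$, so
\begin{equation}\label{second}
K^\dagger=K(a,b)^\top\qquad\text{and}\qquad\Lambda^\dagger=\Lambda(a,b)^\top,
\end{equation}
with $(a,b)$ as in the following table. The table also defines signs $\omega_s$ and integers $\rho(s,t)$, for $1\leq s,t\leq d+1$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
$A$&$(a,b)$&$\omega_s$&$\rho(s,t)$&Name of \eqref{sums} in \cite{DHP}\\
\hline\hline
$A_1$&$(\la^\ell,1)$&$1$&$2d+2-s-t$&AS\\
$A_2$&$((-\la)^\ell,1)$&$(-1)^{\ell(d+1-s)}$&$2d+2-s-t$&AS ($\ell$ even), ASS ($\ell$ odd)\\
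$A_3$&$(1,\la^\ell)$&$1$&$d+s-t$&DS\\
\hline
\end{tabular}
\end{center}

\begin{definition}[{\cite[Def.~4.4]{DHP}}]
Let $[M_i]_{s,t}$ be the $(s,t)$ block of $M_i$. We say that $M$ satisfies the \emph{sum condition} (associated with $A$) for the polynomial $P$ in \eqref{poly} if
\begin{equation}\label{sums}
\begin{aligned}
P_{\ell r}&=\sum_{\rho(s,t)=r}\omega_s[M_0]_{s,t}+\sum_{\rho(s,t)=r-1}\omega_s[M_\ell]_{s,t},&&0\leq r\leq2d+1,\\
P_{\ell r+c}&=\sum_{\rho(s,t)=r}\omega_s[M_c]_{s,t},&&0\leq r\leq2d,\quad 0<c<\ell.
\end{aligned}
\end{equation}
\end{definition}

The $s$th block of $\Lambda^\dagger$ times the $t$th block of $\Lambda$ is $a^{d+1-s}b^{s-1}\la^{\ell(d+1-t)}I_n=\omega_s\la^{\ell\rho(s,t)}I_n$. Hence
\[
\Lambda^\dagger M\Lambda=\sum_{s,t,i}\omega_s\,\la^{\ell\rho(s,t)+i}\,[M_i]_{s,t}.
\]
The right-hand sides of \eqref{sums} are the coefficients of this polynomial, so the sum condition is equivalent to
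\begin{equation}\label{product}
\Lambda^\dagger M\Lambda=P.
\end{equation}

\begin{theorem}[{\cite[Th.~4.5]{DHP}}]\label{th:unstructured}
Let $\FF$ be any field, let $P\in\FF[\la]^{n\times n}$ have grade $k=(2d+1)\ell$, and let $M$, of grade $\ell$, satisfy the sum condition for $P$. Then $\cL=\cL_M$ is a strong block minimal bases degree-$\ell$ matrix polynomial, and:
\begin{enumerate}
\item[\rm(a)] $\cL$ is a strong $\ell$-ification of $P$.
\item[\rm(b)] The right minimal indices of $\cL$ are $\epsilon_1+d\ell,\dots,\epsilon_\nu+d\ell$, where $\epsilon_1,\dots,\epsilon_\nu$ are those of $P$.
\item[\rm(c)] The left minimal indices of $\cL$ are $\eta_1+d\ell,\dots,\eta_\nu+d\ell$, where $\eta_1,\dots,\eta_\nu$ are those of $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{second} and \eqref{product}, $\cL_M$ and $P$ are of the form \eqref{LQ}, with the Kronecker pairs $(K,\Lambda)$ and $(\sigma K(a,b),\Lambda(a,b))$. Apply Theorem~\ref{th:kron} and Remark~\ref{rem:bmb}.
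\end{proof}

We now come to the main theorem.

\begin{theorem}[{\cite[Th.~4.6]{DHP}}]\label{th:main}
Assume that $\operatorname{char}\FF\neq2$. Let $P\in\FF[\la]^{n\times n}$, of grade $k=(2d+1)\ell$, be $\MM_A$-structured with sign $\sigma$, and let $M$, of grade $\ell$, satisfy the sum condition for $P$. Then
\[
\cL=\begin{bmatrix}\frac12(M+\sigma M^\dagger)&\sigma K^\dagger\\K&0\end{bmatrix}
\]
is an $\MM_A$-structured block-Kronecker degree-$\ell$ matrix polynomial, it satisfies $\cL^\dagger=\sigma\cL$, and it has properties {\rm(a)--(c)} of Theorem~{\rm\ref{th:unstructured}}.
\end{theorem}

\begin{proof}
Set $\widetilde M=\frac12(M+\sigma M^\dagger)$, so that $\cL=\cL_{\widetilde M}$. By \eqref{dagger},
\[
\widetilde M^\dagger=\sigma\widetilde M
\qquad\text{and}\qquad
\cL^\dagger=\begin{bmatrix}\widetilde M^\dagger&K^\dagger\\\sigma K&0\end{bmatrix}=\sigma\cL.
\]
Applying $\dagger$ to \eqref{product} gives $\Lambda^\dagger M^\dagger\Lambda=P^\dagger=\sigma P$, so $\Lambda^\dagger\widetilde M\Lambda=P$. Hence $\widetilde M$ satisfies the sum condition for $P$, and Theorem~\ref{th:unstructured} gives (a)--(c).
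\end{proof}

It is pointed out in \cite{DHP} that the family contains \emph{structured companion $\ell$-ifications}. These are templates whose coefficient blocks are scalar multiples of $I_n$ or of some $P_j$, which are strong $\ell$-ifications for every $P$ and are structured whenever $P$ is. For completeness, we exhibit one for each $d$, $\ell$, and structure.

\begin{example}
Assume that $\operatorname{char}\FF\neq2$. Let $\theta_j=\frac12$ for $j=\ell,2\ell,\dots,2d\ell$, and $\theta_j=1$ otherwise. Any $P$ of grade $k$ splits as
\[
P=\sum_{r=0}^{2d}\la^{\ell r}C_r,\qquad\text{where } C_r=\sum_{i=0}^\ell\theta_{\ell r+i}\,\la^iP_{\ell r+i}.
\]
Put $\delta=|s-t|$ if $A=A_1,A_2$, and $\delta=|s+t-d-2|$ if $A=A_3$. Let the $(s,t)$ block of $M$ be $2^{-\delta}\omega_sC_{\rho(s,t)}$ if $\delta\leq1$, and zero otherwise. Among the positions with $\delta\leq1$, each value $0,\dots,2d$ of $\rho$ occurs either once, with $\delta=0$, or twice, with $\delta=1$. So \eqref{product} holds, and $\cL_M$ is a strong $\ell$-ification of $P$.

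If $P^\dagger=\sigma P$, then $\sigma C_r^\dagger$ equals $C_r$, $(-1)^{\ell r}C_r$, or $C_{2d-r}$, for $A=A_1$, $A_2$, or $A_3$, respectively. Since $\omega_s\omega_t=(-1)^{\ell\rho(s,t)}$ for $A_2$, and $\rho(t,s)=2d-\rho(s,t)$ for $A_3$, we get $M^\dagger=\sigma M$ in all cases. Therefore $\cL_M^\dagger=\sigma\cL_M$.
\end{example}

\section{Conclusions}\label{sec:concl}

We have proved Theorems 4.5 and 4.6 of \cite{DHP}, for grades $k=(2d+1)\ell$, directly from the definitions. The first holds over any field, and the second whenever its statement makes sense, namely in characteristic different from $2$. Both the strong $\ell$-ification property and the shift of the minimal indices come from the identity \eqref{cramer}, because the form \eqref{LQ} is preserved by reversal and transposition.

The argument uses the pivot of a Kronecker pair, so it does not replace the results of \cite{DPV} for arbitrary dual minimal bases. The results of \cite{DHP} on sparsity and on quartic polynomials are separate statements, which we have not revisited.

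\end{document}
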